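# On Combs and the Antichain Completion of Pattern Setups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The antichain completion replaces a poset $D$ of patterns by the poset $\mathscr A(D)$ of its antichains. Belfodil, Kuznetsov and Kaytoue showed that it turns a pattern setup into a pattern structure exactly when the setup is a pattern multistructure. Their theorem provides the meets of one-element antichains. We study the meets of arbitrary antichains. For every poset $D$, we prove that $\mathscr A(D)$ is a complete lattice if and only if all nonempty chains of $D$ have joins and $D$ omits one countable poset, the *comb*. We also determine when $\mathscr A(D)$ is a lattice in two classes. If $D$ is well-founded and the common lower bounds of any two elements form a finitely generated downset, the comb is the only obstruction. If $D$ is a meet-semilattice, there are seven forbidden subsemilattices, and no shorter list works. For arbitrary posets, the lattice property forbids no subposet at all.

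## 1. Introduction

Pattern structures (Ganter and Kuznetsov 2001) extend Formal Concept Analysis to objects whose descriptions lie in a meet-semilattice. Words and graphs do not form semilattices under their usual orders, so they only give pattern setups (Lumpe and Schmidt 2015). The customary remedy is to pass from the description space $D$ to its antichain completion $\mathscr A(D)$, an object with description $d$ now being described by $\{d\}$.

Belfodil, Kuznetsov, and Kaytoue (2019, Theorem 8.5) proved that this remedy yields a pattern structure if and only if the setup is a *pattern multistructure*. It therefore works for all setups over $D$ if and only if $D$ is a *complete meet-multisemilattice* (their Theorem 7.6). These results concern meets of singletons. They do not say whether the new description space is a semilattice, as the original definition of pattern structures asks. Nor do they cover objects that are described by several patterns.

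As an illustration, order the words on $\{a,b\}$ by "is a substring of" and add a top element. Every pattern setup over this space is a pattern multistructure. Now describe two objects by antichains:

| object | description |
|---|---|
| $g_1$ | $\{ba^nb \mid n \text{ even}\}$ |
| $g_2$ | $\{ba^nb \mid n \text{ odd}\}$ |

The substrings shared by the two objects are the words $a^k$, $ba^k$ and $a^kb$. None is maximal, and the two descriptions have no meet in $\mathscr A(D)$.

The following is known about such meets. If $D$ has no infinite ascending sequence, $\mathscr A(D)$ is isomorphic to the complete lattice of downsets (see Crampton and Loizou 2001; Boldi and Vigna 2016, Theorem 4). Boldi and Vigna (2016, Theorem 3) observed that $\mathscr A(D)$ is a lattice exactly when the downsets generated by antichains are closed under binary intersection. They also gave examples where it is not a lattice, or not complete. Belfodil, Kuznetsov, and Kaytoue (2019, Proposition 8.3) showed that if $\mathscr A(D)$ is a lattice then $D$ is a meet-multisemilattice, and that the converse fails even for complete lattices. We identify the configurations in $D$ that cause these failures.

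**Outline and contributions.** Section 2 fixes the terminology. The results are as follows.

1. Section 3 extends the completion theorem from singletons to all antichains. For any poset $D$, all setups described by antichains are pattern structures if and only if $D$ is a complete meet-multisemilattice *without a comb*. Equivalently, $D$ has no comb and its nonempty chains have joins (Theorem 3.4).
2. Section 4 treats well-founded spaces in which the common lower bounds of any two patterns form a finitely generated downset. There, $\mathscr A(D)$ is a lattice if and only if $D$ has no comb (Theorem 4.2). For downsets of words or graphs over finitely many labels, this means that $D$ has no infinite antichain.
3. Section 5 treats all meet-semilattices. There, $\mathscr A(D)$ is a lattice if and only if $D$ contains none of seven explicit subsemilattices (Theorem 5.5). Seven is optimal (Proposition 5.6).
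4. Section 6 shows why the last two results need hypotheses on $D$: every poset embeds into one whose antichain completion is a lattice (Theorem 6.1).

Several of our building blocks come from other problems. The semilattices $\Gamma$ and $\Delta$ below were used by Chakir and Pouzet (2005) to characterize distributive lattices with an infinite independent set; see also the earlier work of Lawson, Mislove, and Priestley (1985). Up to duality and a zero element, our $\mathcal F$ and $\mathcal I$ are the obstructions to well-foundedness of algebraic lattices found by Chakir and Pouzet (2018). Theorem 3.4 has the same shape as a theorem of Duffus et al. (2013), by which the convex sublattices of a lattice $T$ form a complete lattice exactly when $T$ is complete and omits $\wp(\mathbb N)$.

## 2. On Antichains and Pattern Setups

We assume the axiom of choice. Throughout, $(D,\le)$ is a nonempty poset and $\mathbb N=\{0,1,\dots\}$. For $S\subseteq D$, we write ${\downarrow}S$ and ${\uparrow}S$ for the downset and the upset it generates, $S^\ell$ and $S^u$ for its sets of lower and upper bounds, and $\max S$ for its set of maximal elements. The intersection of an empty family of subsets of $D$ is $D$.

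**Definition 2.1.** A downset $X$ is **capped** if $X={\downarrow}\max X$. The elements of $\max S^\ell$ are the **multi-infima** of $S$. The poset $D$ is a **meet-multisemilattice** if $S^\ell$ is capped for all nonempty finite $S$. It is a **complete meet-multisemilattice** if $S^\ell$ is capped for all $S$.

Capped sets are called *maximal-handle* by Belfodil, Kuznetsov, and Kaytoue (2019). We use Zorn's lemma in this form: a downset $X$ is capped whenever each nonempty chain of $X$ has an upper bound in $X$.

**Definition 2.2.** The **antichain completion** $\mathscr A(D)$ is the set of all antichains of $D$, ordered by $A\leqq B \iff {\downarrow}A\subseteq{\downarrow}B$.

Its least element is $\emptyset$, and any two antichains have the join $\max(A\cup B)$. Thus only meets are in question. The next lemma is the argument of Boldi and Vigna, stated for arbitrary families.

**Lemma 2.3.** *A family $(A_i)_{i\in I}$ has a meet in $\mathscr A(D)$ if and only if $X=\bigcap_i{\downarrow}A_i$ is capped. The meet is then $\max X$.*

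*Proof.* The lower bounds of the family are the antichains contained in $X$. If $X$ is capped, $\max X$ is the greatest of them. Conversely, let $M$ be the greatest of them. Then $\{x\}\leqq M$ for all $x\in X$, so $X={\downarrow}M$. As $M$ is an antichain, $M=\max X$. ∎

**Definition 2.4.** A **pattern setup** is a triple $(G,D,\delta)$, where $G$ is a set of objects and $\delta:G\to D$. It is a **pattern structure** if every subset of $\delta[G]$ has a meet. It is a **pattern multistructure** if $S^\ell$ is capped for every $S\subseteq\delta[G]$.

An **antichain setup over $D$** is a pattern setup $(G,\mathscr A(D),\sigma)$ with all $\sigma(g)$ nonempty. A **selection** of it is a pattern setup $(G,D,\delta)$ with $\delta(g)\in\sigma(g)$ for all $g$.

**Note 1.** The antichain completion of $\mathbb P=(G,D,\delta)$ is the antichain setup $\mathbb P^\triangledown$ given by $\sigma(g)=\{\delta(g)\}$. Its only selection is $\mathbb P$. Lemma 2.3, applied to singletons, recovers the theorem that $\mathbb P^\triangledown$ is a pattern structure exactly when $\mathbb P$ is a pattern multistructure.

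**Note 2.** All antichain setups over $D$ with finitely many objects are pattern structures if and only if $\mathscr A(D)$ is a lattice and $D$ is capped. The second condition accounts for the empty set of objects. It can be met by passing to $D^\top$, which is $D$ with a new top element. This merely adds a top to $\mathscr A(D)$ and does not affect whether it is a lattice.

## 3. From Pattern Multistructures to Complete Lattices

**Definition 3.1.** A **comb** in $D$ consists of a **spine** $c_0<c_1<\cdots$ and pairwise incomparable **teeth** $t_0,t_1,\dots$ such that
$$c_i\le t_j\iff i\le j .$$
The poset $D$ is **comb-free** if it contains no comb.

No tooth lies below an element of the spine, since it would then lie below another tooth. Hence all combs are isomorphic to one poset, denoted by $\Gamma$. In the introductory example, $c_n=a^{n+1}$ and $t_n=ba^{n+1}b$ form a comb.

**Lemma 3.2.** *If $D$ is comb-free and $A$ is an antichain, every nonempty chain $C\subseteq{\downarrow}A$ lies below a single element of $A$.*

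*Proof.* Suppose not, and pick $c_0\in C$. Given $c_n$, pick $t_n\in A$ above $c_n$, and then $c_{n+1}\in C$ with $c_{n+1}\not\le t_n$. As $C$ is a chain, $c_n<c_{n+1}$. Thus $c_i\le t_j$ exactly when $i\le j$. The $t_n$ are therefore distinct members of $A$, and we have a comb. ∎

In a comb-free space, the multistructure condition yields more than the meets of singletons.

**Proposition 3.3.** *Let $D$ be comb-free and let $(A_i)_{i\in I}$ be a family of antichains. If $\{a_i\mid i\in I\}^\ell$ is capped for every choice of elements $a_i\in A_i$, then the family has a meet. In particular:*

1. *an antichain setup over $D$ whose selections are all pattern multistructures is a pattern structure;*
2. *$\mathscr A(D)$ is a lattice if and only if $\{x,y\}^\ell$ is capped for all $x,y\in D$.*

*Proof.* Let $C$ be a nonempty chain in $X=\bigcap_i{\downarrow}A_i$. By Lemma 3.2, each $A_i$ contains an upper bound $a_i$ of $C$. The set $Y=\{a_i\mid i\in I\}^\ell$ is capped, and $C\subseteq Y\subseteq X$. Applying Lemma 3.2 to $\max Y$ gives an upper bound of $C$ in $X$. So $X$ is capped by Zorn's lemma, and all the claims follow from Lemma 2.3. ∎

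The next theorem shows that excluding combs is exactly what is needed.

**Theorem 3.4.** *For any poset $D$, the following are equivalent:*

1. *Every antichain setup over $D$ is a pattern structure.*
2. *$\mathscr A(D)$ is a complete lattice.*
3. *Every antichain setup over $D$ in which each $\sigma(g)$ is at most countable is a pattern structure.*
4. *$D$ is a comb-free complete meet-multisemilattice.*
5. *$D$ is comb-free and every nonempty chain of $D$ has a join.*

*In this case, $A\mapsto{\downarrow}A$ is an isomorphism from $\mathscr A(D)$ onto the lattice of downsets closed under joins of nonempty chains.*

*Proof.* **(1)⇔(2).** Any set of nonempty antichains can serve as a set of objects, and a family containing $\emptyset$ has meet $\emptyset$. So (1) says that all subsets of $\mathscr A(D)$ have meets.

**(1)⇒(3)** is immediate.

**(3)⇒(4).** Singleton descriptions and Lemma 2.3 show that every $S^\ell$ is capped. Suppose that $(c_n,t_n)$ is a comb. Let $G$ be the set of all at most countable antichains $A$ such that ${\downarrow}A$ contains the spine. By (3), the set $K=\bigcap_{A\in G}{\downarrow}A$ is capped. It contains the spine, so we may choose $m_n\in\max K$ with $c_n\le m_n$.

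The teeth form a member of $G$, so $m_0\le t_k$ for some $k$. For $n>k$ we get $c_n\not\le m_0$, and hence $m_n\ne m_0$. Now $M=\{m_n\mid n>k\}$ belongs to $G$, while $m_0\notin{\downarrow}M$ because $\max K$ is an antichain. This contradicts $m_0\in K$.

**(4)⇒(1)** follows from Proposition 3.3.

**(4)⇒(5).** A nonempty chain $C$ is contained in the capped set $(C^u)^\ell$. By Lemma 3.2, it has an upper bound in $(C^u)^\ell$. That upper bound is its join.

**(5)⇒(4).** Each $S^\ell$ contains the joins of its nonempty chains, so it is capped by Zorn's lemma. This step is the argument of Belfodil, Kuznetsov, and Kaytoue (2019, Theorem 6.5).

Finally, under these conditions a capped downset contains the joins of its nonempty chains by Lemma 3.2. The converse holds by Zorn's lemma. ∎

**Note 3.** In (3), "countable" cannot be replaced by "finite". In $\wp(\mathbb N)$, a finitely generated downset is closed under unions of nonempty chains, so every intersection of such downsets is capped. Yet $\wp(\mathbb N)$ embeds every countable poset, including $\Gamma$.

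**Note 4.** Belfodil, Kuznetsov, and Kaytoue (2019) exhibit three counterexamples:

- a poset in which $S^\ell$ is capped for all pairs $S$ but not for some triple;
- a complete multilattice with a nonempty chain that has no join;
- a complete lattice whose antichain completion is not a lattice.

By Proposition 3.3 and Theorem 3.4, every example of any of these kinds contains a comb.

## 4. On Well-Founded Description Spaces

We turn to finitely many objects, that is, by Note 2, to the question of when $\mathscr A(D)$ is a lattice. The proof of Theorem 3.4 excluded combs by intersecting infinitely many downsets. For the usual discrete pattern languages, binary intersections already exclude them.

**Definition 4.1.** The poset $D$ is **finitary** if for all $x,y\in D$ there is a finite, possibly empty, set $F$ with $\{x,y\}^\ell={\downarrow}F$. It is **well-founded** if it has no infinite strictly descending sequence.

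Posets with finite principal ideals have both properties, and so do well-founded meet-semilattices.

**Theorem 4.2.** *Let $D$ be well-founded and finitary. Then $\mathscr A(D)$ is a lattice if and only if $D$ is comb-free.*

*Proof.* Sufficiency follows from Proposition 3.3. For necessity, suppose that $\mathscr A(D)$ is a lattice and that $(c_n,t_n)$ is a comb.

**Step 1: reduction to a countable poset.** Let $D_0$ be the least set that contains the comb and contains the multi-infima of each pair of its elements. It is countable, well-founded and finitary, and each of its elements lies below a tooth.

Let $A,B$ be antichains of $D_0$. Every maximal element of ${\downarrow}A\cap{\downarrow}B$, computed in $D$, is a multi-infimum of some $a\in A$ and $b\in B$. Hence the meet of $A$ and $B$ lies in $\mathscr A(D_0)$, which is therefore a lattice. We may assume that $D=D_0$.

Let $h(x)$ be the number of spine elements below $x$. The map $h:D\to\mathbb N$ is order-preserving. Call $S\subseteq D$ **high** if $h$ is unbounded on $S$, or equivalently if ${\downarrow}S$ contains the spine. The teeth form a high antichain. By Lemma 2.3, the meet of two high antichains is high.

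**Step 2: passing to a convex subset.** We construct a high set $Y$, containing every element that lies between two of its elements, such that:

- **(a)** $h$ is bounded on $Y\cap{\uparrow}y$ for each $y\in Y$;
- **(b)** if $S,T\subseteq Y$ are high, then $Y\cap{\downarrow}S\cap{\downarrow}T$ is high.

Let $J$ be the intersection of the sets ${\downarrow}A$ over all high antichains $A$. No high antichain $A$ meets $J$. Indeed, for $a\in A$, the antichain $A\setminus\{a\}$ is still high and its downset omits $a$.

Enumerate $D\setminus J$ as $d_0,d_1,\dots$. By taking finite meets, we find high antichains $A_n$ with $d_0,\dots,d_n\notin{\downarrow}A_n$. Choose $e_n\in A_n$ with $h(e_n)\ge n$, and put
$$Y={\downarrow}\{e_n\mid n\in\mathbb N\}\setminus J .$$
This set is convex, being a difference of downsets. It is high because it contains every $e_n$. An element $d_k\in Y$ lies below $e_n$ only if $n<k$, which gives (a).

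For (b), use (a) to choose $s_n\in S$ such that $h(s_n)$ exceeds all values of $h$ on $Y\cap{\uparrow}s_i$ for $i<n$. Then $s_i\not\le s_n$, and also $s_n\not\le s_i$ because $h(s_n)>h(s_i)$. So $S$ contains a high antichain, and likewise $T$ does. The meet of these two antichains is high, lies in ${\downarrow}S\cap{\downarrow}T$ and avoids $J$. It is thus contained in $Y$, proving (b).

**Step 3: a uniform form of (b).** Say that $y,z\in Y$ are **$j$-linked** if they have a common lower bound $w\in Y$ with $h(w)\ge j$. We claim:

- **(c)** for every $j$, there are $y\in Y$ and $N$ such that $y$ is $j$-linked to all $z\in Y$ with $h(z)\ge N$.

Suppose that (c) fails for $j$. For each $y\in Y$, the set $E_y$ of elements of $Y$ not $j$-linked to $y$ is then a high downset of $Y$. By (b), finite intersections of these sets are high. So we can choose $y_n\in Y\cap\bigcap_{i<n}E_{y_i}$ with $h(y_n)\ge n$. No two terms with different indices are $j$-linked. Hence the sets of even-indexed and odd-indexed terms violate (b).

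**Step 4: the contradiction.** Put $j_0=0$. Given $j_k$, use (c) to choose $y_k\in Y$ and $j_{k+1}>j_k$ such that $y_k$ is $j_k$-linked to all $z\in Y$ with $h(z)\ge j_{k+1}$. Such $z$ exist, so $h(y_k)\ge j_k$.

Fix $n$ and set $w_n=y_n$. For $k=n-1,\dots,0$, we can successively choose $w_k\in Y$ below $y_k$ and $w_{k+1}$ with $h(w_k)\ge j_k$. Thus $y_0,\dots,y_n$ have a common lower bound in $Y$.

Call $y\in Y$ **persistent** if $y,y_0,\dots,y_n$ have a common lower bound in $Y$ for every $n$. We have just shown that $y_0$ is persistent. By well-foundedness there is a minimal persistent element $y$.

Fix $k$ and write $\{y,y_k\}^\ell={\downarrow}F$ with $F$ finite. For each $n\ge k$, some member of $F$ lies above a common lower bound in $Y$ of $y,y_0,\dots,y_n$. One member $f$ does so for infinitely many $n$. By convexity $f\in Y$, and $f$ is persistent. Minimality gives $f=y$, so $y\le y_k$. This holds for every $k$, while $h(y_k)\to\infty$, contradicting (a). ∎

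When principal ideals are finite, the **height** of $x$ is the largest $n$ for which there is a chain $x_0<\dots<x_n=x$.

**Corollary 4.3.** *Suppose that $D$ has finite principal ideals and finitely many elements of each height. The following are equivalent:*

1. *$\mathscr A(D)$ is a lattice.*
2. *$\mathscr A(D^\top)$ is a complete lattice.*
3. *$D$ has no infinite antichain.*

*Proof.* Under (3), $D^\top$ is comb-free and each of its infinite chains has join $\top$. Theorem 3.4 gives (2), and (2) gives (1) by Note 2.

Suppose that $A$ is an infinite antichain. Then ${\downarrow}A$ has elements of every height, and each element of height $n+1$ lies above one of height $n$. König's lemma yields an infinite chain in ${\downarrow}A$. This chain has no upper bound, since principal ideals are finite. By Lemma 3.2, $D$ contains a comb, so (1) fails by Theorem 4.2. ∎

**Example 4.4.** The corollary applies to every downset of words over a finite alphabet, under the substring or the subsequence order. It also applies to every subgraph-closed class of finite graphs, taken up to isomorphism, with labels from a finite set. For subsequences the three conditions hold by Higman's lemma (Higman 1952). For a class of graphs containing cycles of infinitely many lengths they fail. The failure needs infinite antichains, since in a finitary poset any two finite antichains have a meet.

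**Example 4.5.** Neither hypothesis of Theorem 4.2 can be dropped. Let $T$ be a poset with finite principal filters and let $h:T\to\mathbb N$ be order-preserving. Assume that any $x,y\in T$ with $h(x),h(y)\ge1$ have a common lower bound $z$ with $h(z)\ge\min(h(x),h(y))-1$. Form $D$ by adding a chain $c_0<c_1<\cdots$, with $c_i<x$ exactly when $i<h(x)$, and no element of $T$ below any $c_i$.

Then $\mathscr A(D)$ is a lattice. Indeed, let $X={\downarrow}A\cap{\downarrow}B$ for antichains $A,B$. If $X$ contains only finitely many $c_i$, it has no infinite ascending sequence and is capped. Otherwise $h$ is unbounded on $A\cap T$ and on $B\cap T$. Each $c_i$ then lies below an element of $X\cap T$, and each element of $X\cap T$ lies below a maximal element of $X$.

Both of the following instances contain a comb.

- Let $T$ consist of the nonempty finite subsets of $\mathbb N$ under reverse inclusion, with $h(F)=1+\min F$. Then $D$ is a meet-semilattice, hence finitary.
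- Let $T$ consist of formal terms built from constants $t_n$, with $h(t_n)=n+1$. A term $m(x,y)$ is allowed when $h(x),h(y)\ge1$, and $h(m(x,y))=\min(h(x),h(y))-1$. Put $x\le y$ when $y$ is a subterm of $x$. Then $h$ is strictly increasing, so $D$ is well-founded.

## 5. On Meet-Semilattices of Descriptions

Languages such as real intervals or convex sets are meet-semilattices that are not well-founded. By Example 4.5, a comb is not by itself an obstruction in this class. In this section $D$ is an arbitrary meet-semilattice, and *subsemilattice* means a subset closed under $\wedge$.

### 5.1. Seven Semilattices

A **block** is a nonempty finite subset of $\mathbb N$. For blocks, $E<F$ means $\max E<\min F$. Given a sequence $(x_n)$ in a meet-semilattice, we write $x_F=\bigwedge_{n\in F}x_n$.

**Definition 5.1.** We consider four meet-semilattices, each with a generating sequence $(x_n)$.

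- $\Gamma$ is the comb, generated by its teeth.
- $\Delta$ is the set of pairs $(i,j)$ with $i<j\le\omega$. Here $(i,j)\le(i',j')$ if $j\le i'$, or if $i=i'$ and $j\le j'$. The generators are $x_n=(n,\omega)$, and $x_i\wedge x_j=(i,j)$ for $i<j$.
- $\mathcal F$ is the set of blocks under reverse inclusion, generated by $x_n=\{n\}$.
- $\mathcal I$ is the set of nonempty finite intervals of $\mathbb N$ under reverse inclusion, generated by $x_n=\{n\}$.

Their generators satisfy the following relations.

| type | $x_F\le x_j$ if and only if |
|---|---|
| $\Gamma$ | $j\in F$, or $F$ has at least two elements and $j>\min F$ |
| $\Delta$ | $j\in F$, or $j$ exceeds at least two elements of $F$ |
| $\mathcal F$ | $j\in F$ |
| $\mathcal I$ | $\min F\le j\le\max F$ |

A sequence in $D$ **has type** $K$ if it satisfies the row of $K$. Since $x_F\le x_{F'}$ means that $x_F\le x_j$ for all $j\in F'$, such a sequence generates a copy of $K$. Its subsequences have the same type.

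**Definition 5.2.** Let $\mathbf 1=\{b\}$. For $K\in\{\mathcal F,\mathcal I\}$ and $L\in\{\mathcal F,\mathcal I,\mathbf 1\}$, let $S(K,L)$ be the disjoint union of two **wings** $K,L$ and a **spine** $\{s_n\mid n\in\mathbb N\}$. Define levels by $\rho(s_n)=n$ and as follows.

- If $L=\mathbf 1$, then $\rho(F)=\min F$ on $K$, and $\rho(b)=\infty$.
- Otherwise, $\rho(F)=2\min F$ on $K$, and $\rho(F)=2\min F+1$ on $L$.

Two elements of one wing keep their meet in that wing. For all other pairs,
$$x\wedge y=s_{\min(\rho(x),\rho(y))}.$$

We always have $\rho(x\wedge y)=\min(\rho(x),\rho(y))$. It follows that the operation is associative, so $S(K,L)$ is a meet-semilattice. The **seven obstructions** are
$$\Gamma,\quad \Delta,\quad S(\mathcal F,\mathbf 1),\quad S(\mathcal I,\mathbf 1),\quad S(\mathcal F,\mathcal F),\quad S(\mathcal F,\mathcal I),\quad S(\mathcal I,\mathcal I).$$
We need not list $S(\mathcal I,\mathcal F)$, since its elements of positive level form a copy of $S(\mathcal F,\mathcal I)$.

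### 5.2. From a Missing Meet to Two Configurations

Call $(a_n),(b_n)$ a **rising pair** if the range of each sequence is an antichain, repetitions being allowed, and
$$a_i\wedge b_j<a_n\wedge b_n\qquad\text{for all } i,j<n .$$

A missing meet always produces an increasing sequence of elements $a_n\wedge b_n$. The difficulty is to control the mixed meets $a_i\wedge b_j$, and for this we may have to change the antichains.

**Lemma 5.3.** *If $\mathscr A(D)$ is not a lattice, then $D$ contains one of the following.*

- **(α)** *Pairwise incomparable elements $t_0,t_1,\dots$ and an element $b$ such that $t_n\wedge b$ is strictly increasing.*
- **(β)** *A chain $c_0<c_1<\cdots$ and elements $t_0,t_1,\dots$ such that, for $i<j$, the elements $t_i,t_j$ are incomparable if $j-i$ is even, and $t_i\wedge t_j=c_i$ if $j-i$ is odd.*

*Proof.* **Step 1: $D$ contains (α) or a rising pair.** By Lemma 2.3, there are antichains $A,B$ and an element $x$ of $X={\downarrow}A\cap{\downarrow}B$ that lies below no maximal element of $X$. The set $Q=X\cap{\uparrow}x$ is a subsemilattice without maximal elements.

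Two elements of $Q$ are **compatible** if they have a common upper bound in $Q$. An ordered pair $(t,z)$ of incompatible elements of $Q$ is **absorbing** if
$$t\wedge w\ \text{ is compatible with }\ w'\qquad\text{for all } w,w'\in Q\cap{\uparrow}z .$$
An absorbing pair stays absorbing when $z$ is increased within $Q$. We distinguish three cases.

*Case 1: for some $q\in Q$, any two elements of $Q'=Q\cap{\uparrow}q$ are compatible.* Then $Q'$ is directed and has no maximal element. Choose $a_0\in A$ and $b_0\in B$ above $q$. Suppose that $a_i,b_i\ge q$ have been chosen for $i<n$. The elements $a_i\wedge b_j$ lie in $Q'$, so some $z\in Q'$ is strictly above all of them. Choose $a_n\in A$ and $b_n\in B$ above $z$. This gives a rising pair.

*Case 2: every element of $Q$ lies below both members of some absorbing pair.* We construct absorbing pairs $(t_n,z_n)$ such that
$$z_n\le t_{n+1},\qquad z_n\le z_{n+1},\qquad t_i\wedge t_n\le z_n\quad(i<n).$$
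Start with any absorbing pair. At stage $n\ge1$, take an absorbing pair $(t_n,z)$ above $z_{n-1}$. For $i<n$, both $t_n$ and $z$ lie above $z_i$, so $t_i\wedge t_n$ is compatible with $z$. We may thus increase $z$ to lie above $t_i\wedge t_n$. Doing so successively for $i=0,\dots,n-1$ produces $z_n$.

For $m>n$ we have $t_m\ge z_n$, and $z_n$ is incompatible with $t_n$. So the $t_n$ are pairwise incompatible, hence pairwise incomparable. Also $z_n<z_{n+1}$, since $t_{n+1}$ is compatible with $z_n$ but not with $z_{n+1}$. Put $a_n=t_{3n}$ and $b_n=t_{3n+1}$. For $i,j<n$,
$$a_i\wedge b_j\le z_{3n-2}<z_{3n-1}\le a_n\wedge b_n ,$$
so this is a rising pair.

*Case 3: neither case applies.* There is $q_0\in Q$ with no absorbing pair above it, and there are incompatible $p,q\in Q$ above $q_0$.

For $z\in Q\cap{\uparrow}p$, the pair $(q,z)$ is incompatible but not absorbing. So there are $w,w'\in Q\cap{\uparrow}z$ with $q\wedge w$ incompatible with $w'$. In particular $q\wedge w\not\le z$, whence $q\wedge z<q\wedge w$. Iterating, we obtain $p=p_0\le p_1\le\cdots$ with $p_n\wedge q$ strictly increasing.

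Next put $z_0=q$. Given $z_n\in Q\cap{\uparrow}q$, the pair $(p,z_n)$ is incompatible but not absorbing. Choose $y_n,z_{n+1}\in Q\cap{\uparrow}z_n$ with $p\wedge y_n$ incompatible with $z_{n+1}$. For $m>n$ we have $y_m\ge z_{n+1}$, so $p\wedge y_n\not\le y_m$.

Set $t_n=p_n\wedge y_n$. Then $t_n\wedge q=p_n\wedge q$ is strictly increasing, so $t_m\not\le t_n$ for $m>n$. Also $t_n\not\le t_m$, because $p\wedge y_n\le t_n$ and $t_m\le y_m$. This is (α) with $b=q$.

**Step 2: a rising pair yields (α) or (β).** Put $d_n=a_n\wedge b_n$. For $i\le j<k$ we have $a_i\wedge b_j<d_k\le b_k$. Hence, for fixed $i$, the sequence $(a_i\wedge b_j)_{j\ge i}$ is nondecreasing. If it is not eventually constant, take a strictly increasing subsequence. The corresponding $b_j$ are distinct, hence pairwise incomparable, and we have (α). The same applies to $(a_j\wedge b_i)_{j\ge i}$.

Otherwise these sequences have eventual values $u_i$ and $v_i$, respectively. Both values lie above $d_i$, and strictly below $d_k$ for all large $k$. Choose $n_0<n_1<\cdots$ so that, for $i=n_k$, both sequences are constant from $j=n_{k+1}$ on and $u_i,v_i<d_{n_{k+1}}$. Define
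$$(t_k,c_k)=\begin{cases}(a_{n_k},u_{n_k})& \text{if } k\text{ is even},\\ (b_{n_k},v_{n_k})& \text{if } k\text{ is odd}.\end{cases}$$
Then $c_k<d_{n_{k+1}}\le c_{k+1}$, and $t_i\wedge t_j=c_i$ for $i<j$ of opposite parity. If $i<j$ have the same parity, then $t_i\wedge t_{j+1}=c_i\ne c_j=t_j\wedge t_{j+1}$. So $t_i$ and $t_j$ are distinct members of one antichain. This is (β). ∎

### 5.3. On the Meets of Teeth

We use the following case of the **Milliken–Taylor theorem** (Milliken 1975; Taylor 1976). *If the triples $U<V<W$ of blocks are coloured with two colours, there are blocks $E_0<E_1<\cdots$ such that all triples $U<V<W$ of finite unions of the $E_n$ have the same colour.*

The use of Ramsey's theorem to separate $\Gamma$ from $\Delta$ in the next proof follows Chakir and Pouzet (2005).

**Lemma 5.4.** *Let $(c_n,t_n)$ be a comb in $D$. There are blocks $E_0<E_1<\cdots$ such that the sequence $x_n=t_{E_n}$ has type $\Gamma$, $\Delta$, $\mathcal F$ or $\mathcal I$.*

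*Proof.* Since $c_{\min F}\le t_F$, we have $t_F\not\le t_j$ for $j<\min F$. For any choice of $E_0<E_1<\cdots$, it follows that
$$x_F\not\le x_j\qquad\text{whenever } j<\min F. \tag{$*$}$$

There are countably many blocks. After passing to a diagonal subsequence of the comb, we may assume the following for every block $F$: either $t_F\le t_j$ for only finitely many $j$, or $t_F\le t_j$ for all but finitely many $j$. Call $F$ **small** in the first case. Singletons are small, and so are nonempty subsets of small blocks.

*Case A: for every $k$, the small blocks contained in $[k,\infty)$ have a maximal member under inclusion.* Choose $E_n$ maximal among the small blocks in $[k_n,\infty)$, where $k_0=0$ and $k_{n+1}>\max E_n$. Then $E_n\cup E_m$ is not small for $n<m$. So, for fixed $n<m$ and all large $k$,
$$x_n\not\le x_k\qquad\text{and}\qquad x_n\wedge x_m\le x_k .$$
Pass to a subsequence in which the first relation holds for all $n<k$, and the second for all $n<m<k$. If $F$ has at least two elements, $x_F$ is now the meet of its first two terms.

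By Ramsey's theorem, we may also assume that $x_n\wedge x_k\le x_m$ holds for all $n<m<k$ or for none. Together with $(*)$, the first alternative gives type $\Gamma$ and the second gives type $\Delta$.

*Case B: otherwise.* There is a strictly increasing sequence of small blocks under inclusion. Its union is an infinite set all of whose blocks are small. From this set choose an increasing sequence of indices, each so large that $t_F\not\le t_j$ holds for the new index $j$ and all blocks $F$ of earlier indices. After renumbering, $t_F\not\le t_j$ whenever $j>\max F$.

Colour $U<V<W$ according to whether $t_U\wedge t_W\le t_V$, and take $E_0<E_1<\cdots$ from the Milliken–Taylor theorem. We know that $x_F\not\le x_j$ for $j<\min F$ and for $j>\max F$. If $\min F<j<\max F$ and $j\notin F$, then whether $x_F\le x_j$ is given by the colour of the triple
$$\bigcup_{n\in F,\ n<j}E_n\ <\ E_j\ <\ \bigcup_{n\in F,\ n>j}E_n .$$
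So these remaining inequalities all hold or all fail. The type is $\mathcal I$ or $\mathcal F$, respectively. ∎

### 5.4. The Characterization

**Theorem 5.5.** *For a meet-semilattice $D$, the following are equivalent:*

1. *$\mathscr A(D)$ is a lattice.*
2. *$D$ contains no rising pair.*
3. *No subsemilattice of $D$ is isomorphic to one of the seven obstructions.*

*Proof.* **(1)⇒(2).** If $A,B$ are the ranges of a rising pair, then ${\downarrow}A\cap{\downarrow}B=\bigcup_n{\downarrow}(a_n\wedge b_n)$. This set is nonempty and has no maximal element, so $A$ and $B$ have no meet.

**(2)⇒(3).** A rising pair in a subsemilattice is a rising pair in $D$, and each obstruction contains one. In $\Gamma$ and $\Delta$, take $a_n=x_{2n}$ and $b_n=x_{2n+1}$. In $S(K,L)$, take $a_n=\{n\}\in K$, and take $b_n=\{n\}\in L$, or $b_n=b$ if $L=\mathbf 1$.

**(3)⇒(1).** We first show that a meet-preserving map $\varphi:S(K,L)\to D$ is injective as soon as it is injective on the spine and on each wing. Suppose that $\varphi(x)=\varphi(y)$, where $x$ lies in a wing and $y$ lies outside that wing. Then $x\wedge y=s_n$ for some $n$, and $\varphi(x)=\varphi(s_n)$.

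- If $x=b$, then $s_n<s_{n+1}<b$ gives $\varphi(s_n)=\varphi(s_{n+1})$, which is excluded.
- Otherwise, choose a generator $x'$ of the same wing, with index so large that $s_n\le x'$ and $x\not\le x'$. Then $\varphi(x\wedge x')=\varphi(x)$, which is also excluded.

Now assume (3), and suppose that $\mathscr A(D)$ is not a lattice. By (3), Lemma 5.4 can only produce the types $\mathcal F$ and $\mathcal I$. Apply Lemma 5.3.

*Configuration (α).* The elements $c_n=t_n\wedge b$ and $t_n$ form a comb. Lemma 5.4 gives a sequence $x_n=t_{E_n}$ of type $K\in\{\mathcal F,\mathcal I\}$. Put $e_n=c_{\min E_n}$. Then
$$x_F\wedge b=e_{\min F},\qquad x_F\wedge e_n=e_{\min(\min F,\,n)},\qquad b\wedge e_n=e_n .$$
Hence $F\mapsto x_F$, $b\mapsto b$, $s_n\mapsto e_n$ is a meet-preserving map on $S(K,\mathbf 1)$. It is injective on each of the three parts, so it is an embedding. This contradicts (3).

*Configuration (β).* We have $t_j\wedge c_n=c_{\min(j,n)}$. For $n\le j$, this follows from $c_j=t_j\wedge t_{j+1}\le t_j$. For $n>j$, choose $k\ge n$ of parity opposite to $j$; then $c_j\le t_j\wedge c_n\le t_j\wedge t_k=c_j$. In particular, $(c_{2n},t_{2n})$ and $(c_{2n+1},t_{2n+1})$ are combs.

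Apply Lemma 5.4 to both combs, and thin out the two block sequences so that they alternate. We obtain $E_0<E_1<\cdots$, where each $E_{2n}$ consists of even numbers and each $E_{2n+1}$ of odd numbers. The sequences $x_n=t_{E_{2n}}$ and $y_n=t_{E_{2n+1}}$ have types $K,L\in\{\mathcal F,\mathcal I\}$. Put $e_n=c_{\min E_n}$. For blocks $F,F'$,
$$x_F\wedge y_{F'}=e_{\min(2\min F,\ 2\min F'+1)},$$
$$x_F\wedge e_n=e_{\min(2\min F,\ n)},\qquad y_{F'}\wedge e_n=e_{\min(2\min F'+1,\ n)} .$$
So $F\mapsto x_F$ on $K$, $F'\mapsto y_{F'}$ on $L$, and $s_n\mapsto e_n$ define a meet-preserving map on $S(K,L)$. As before, it is an embedding. Since $S(\mathcal I,\mathcal F)$ contains $S(\mathcal F,\mathcal I)$, this contradicts (3). ∎

**Proposition 5.6.** *None of the seven obstructions embeds into another as a subsemilattice. No list of fewer than seven semilattices can replace them in Theorem 5.5.*

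*Proof.* *The first two against the other five.* The semilattices $\Gamma$ and $\Delta$ are well-founded, whereas $\mathcal F$ and $\mathcal I$ are not. So no $S(K,L)$ embeds into $\Gamma$ or $\Delta$. In the other direction, an infinite antichain of $S(K,L)$ has infinitely many elements in one wing, and a wing has no infinite ascending sequence. But any infinite set of generators of $\Gamma$ or $\Delta$ generates such a sequence.

*$\Gamma$ against $\Delta$.* All principal ideals of $\Gamma$ are finite, while ${\downarrow}(0,\omega)$ is infinite. So $\Delta$ does not embed into $\Gamma$. In an infinite antichain of $\Delta$, the first coordinates are distinct and hence unbounded, which forces all second coordinates to be $\omega$. Three elements of such an antichain therefore have three distinct pairwise meets. Since $t_0\wedge t_1=t_0\wedge t_2$ in $\Gamma$, it does not embed into $\Delta$.

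*$\mathcal F$ against $\mathcal I$.* In $\mathcal I$, the meet of three elements is the meet of two of them. This fails in $\mathcal F$, so $\mathcal F$ does not embed into $\mathcal I$. Suppose that $(X_n)$ is a sequence of type $\mathcal I$ in $\mathcal F$, and choose $r_j\in X_j\setminus X_{j+1}$. For $i<j$ we have $X_j\subseteq X_i\cup X_{j+1}$, so $r_j$ belongs to each of $X_0,\dots,X_j$. The $r_j$ are thus distinct elements of the finite set $X_0$, which is impossible.

*The five semilattices $S(K,L)$.* The wing elements are exactly those with infinite principal ideals. Since wings are closed under meets, an embedding sends each wing into a single wing. It sends the two wings into different wings, because together they generate an infinite ascending sequence. The element $b$, when present, is the only element above such a sequence, so it is sent to $b$. An infinite wing is sent into a wing of its own type, by the preceding paragraph. The source and the target therefore have the same pair of wing types, and so they are the same obstruction.

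Finally, consider any list that can replace the seven. Each obstruction $S$ contains a member $M_S$ of that list. By Theorem 5.5, $M_S$ contains an obstruction, which can only be $S$. Hence the seven $M_S$ are pairwise non-isomorphic. ∎

**Example 5.7.** Order the bounded closed real intervals by reverse inclusion, so that the meet is the convex hull of the union. For $n\ge1$, the intervals $t_n=[-n,1/n]$ are pairwise incomparable. Their lower endpoints are unbounded, but the intervals $t'_n=[-2+1/n,\,1/n]$ form a bounded antichain ordered in the same way. With $b=[-2,0]$, the meets $t'_n\wedge b=[-2,1/n]$ are strictly increasing. This is configuration (α), so the antichain completion of the interval language is not a lattice.

## 6. On Arbitrary Description Spaces

One may hope for a criterion by forbidden subposets that covers all description spaces when the number of objects is bounded. The next theorem rules this out, whatever the bound.

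**Theorem 6.1.** *Let $P$ be a poset and $\kappa$ an infinite cardinal. Then $P$ order-embeds into a poset $D$ over which every antichain setup with at most $\kappa$ objects is a pattern structure. In particular, $\mathscr A(D)$ is a lattice.*

*Proof.* We may assume that $P$ has a top element. Define **terms** recursively. Each element of $P$ is a term, called an **atom**. For each nonempty set $S$ of at most $\kappa$ terms, there is a new term $\langle S\rangle$, whose immediate subterms are the members of $S$. The construction closes after $\kappa^+$ stages, so the terms form a set. The proper subterm relation is well-founded, and each term $s$ has a nonempty set $\operatorname{at}(s)$ of atoms. We count $s$ among its own subterms.

Put $s\preceq t$ if

- (i) $t$ is a subterm of $s$, or
- (ii) some $p\in\operatorname{at}(s)$ is a lower bound of $\operatorname{at}(t)$ in $P$.

To check transitivity, let $s\preceq t\preceq u$. If both steps are of kind (i), so is $s\preceq u$. If exactly one is, then (ii) holds for $s,u$, because the atoms of a subterm are atoms of the term. If both are of kind (ii), with witnesses $p$ and $q$, then $p\le q$, and $p$ witnesses $s\preceq u$.

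Let $D$ be the poset obtained by identifying equivalent terms. We work with representatives. On atoms, $\preceq$ is the order of $P$, and the top of $P$ is the top of $D$. Moreover, an atom $p$ satisfies $p\preceq t$ exactly when it is a lower bound of $\operatorname{at}(t)$.

The empty family of antichains has a meet because $D$ has a top. Let $(A_i)_{i\in I}$ be antichains with $1\le|I|\le\kappa$, and let $s\in X=\bigcap_i{\downarrow}A_i$. We find a maximal element of $X$ above $s$.

*Suppose that no atom of $s$ lies in $X$.* Choose a subterm $u\in X$ of $s$ having no proper subterm in $X$. Let $u\preceq v$ with $v\in X$. Condition (ii) would put an atom of $s$ in $X$. So $v$ is a subterm of $u$, and $v=u$. Thus $u$ is maximal in $X$.

*Suppose that an atom $p$ of $s$ lies in $X$.* Choose $a_i\in A_i$ with $p\preceq a_i$. If some $a_i$ lies in $X$, it is maximal there because $X\subseteq{\downarrow}A_i$, and $s\preceq p\preceq a_i$. Otherwise let $u=\langle\{a_i\mid i\in I\}\rangle$. Then $u\in X$ and $s\preceq p\preceq u$. By (i) and (ii), any term $v\neq u$ with $u\preceq v$ satisfies $a_i\preceq v$ for some $i$, and so lies outside $X$. Thus $u$ is maximal in $X$.

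Hence $X$ is capped, and Lemma 2.3 concludes the proof. ∎

Taking $P=\Gamma$ shows that condition (1) of Theorem 3.4 cannot be restricted to sets of objects of any size fixed independently of $D$.

## 7. Conclusion and Discussion

The multistructure condition governs the meets of singleton antichains. To obtain the meets of all families of antichains, exactly one further condition on the description space is needed: it must contain no comb. For finitely many objects, the comb remains the only obstruction to binary meets among well-founded finitary spaces, while meet-semilattices have seven.

We have not given a structural criterion for $\mathscr A(D)$ to be a lattice that covers every poset. Theorem 6.1 shows that such a criterion cannot consist of forbidden subposets. A natural next case is that of finitary spaces which are neither well-founded nor semilattices. There one may ask for a finite list of obstructions under embeddings that preserve the multi-infima of pairs.
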